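# The Backlog Cost of Uncertain Traffic States in Signal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability guarantee for regret-based max-pressure (MP) signal control requires spare capacity to exceed a multiple of the estimation error. This paper determines what uncertainty costs when that requirement fails. We study store-and-forward networks with bounded increments. Turning proportions and saturation flows vary adaptively within a known ambiguity set that leaves a net-service reserve $\epsilon$. Queues are observed only through estimates with relative bias at most $\eta$ and sub-Gaussian relative noise $\sigma$. For a fixed network size of at least three movements, $\eta,\sigma\le1$, and small $\epsilon$, the worst-case optimal mean backlog has order

$$
\Big(\frac1\epsilon+\frac{\sigma^2}{\epsilon^3}\Big)\exp\Big(\Theta\Big(\frac{\eta}{\epsilon}\Big)\Big).
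$$

A randomized robust MP controller attains the upper bound on every such network. The lower bound holds on a three-movement network for every controller, whatever its memory. On that network, errors proportional to the combined length of two conflicting queues make stability impossible unless the reserve is at least a constant multiple of the error. Finally, for a two-movement intersection with bounded relative errors and any compact convex set of nondegenerate traffic states, we characterize the exponent up to logarithmic terms. It is governed by the number of green splits needed to handle all queue priorities.

## 1. Introduction

Max-pressure control originates in the scheduling rule of Tassiulas and Ephremides (1992) and was brought to signalized networks by Wongpiromsarn et al. (2012) and Varaiya (2013). With exact traffic states, a net-service reserve $\epsilon$ yields mean backlog $O(1/\epsilon)$. In operation, queues must be estimated, and turning proportions change with traffic conditions (Al Asif et al., 2026).

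Tan, Hu, and Wang (2026) treat queue, routing, and service errors jointly, with multiplicative queue errors and an ambiguous error distribution. Their regret-based controllers are strongly stable when the reserve exceeds a coefficient proportional to the error of the uncertainty model. A similar condition appears for approximate MaxWeight in adversarial networks (Lim et al., 2014). These are sufficient conditions for particular controllers. They leave open whether better filtering, learning, or robustification could remove the penalty.

Related work addresses parts of this question. Scheduling can tolerate imperfect queue information under suitable weight functions (Eryilmaz et al., 2005), and logarithmic weights suppress constant factors (Ghaderi et al., 2014). Huang et al. (2023) learn time-varying service rates when queues are observed exactly. Xu and Zhong (2020) quantify the capacity lost when queues are reported through a noisy channel to a scheduler with limited memory. Jasińska et al. (2026) study the cup game when heights are known up to a constant factor. Service is known in the last two models. We know of no earlier matching bounds on backlog near capacity when queues and service are both uncertain.

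The difficulty comes from the interaction of the two errors. When service is ambiguous, the efficient green split depends on the relative priority of the queues. Near capacity, the split must follow that priority in many small steps. A biased estimate certifies that a queue has grown only after it has grown by a fixed *factor*. Each step of the split can therefore cost a factor in backlog.

The paper turns this observation into four results.

- **A backlog bound for every positive reserve.** With concave weights and averaged estimates, randomized robust MP is strongly stable under any bounded relative bias and sub-Gaussian noise. The controller is tuned to the reserve and the error levels (Theorem 1).

- **A matching lower bound for all controllers.** On a three-movement network with arbitrarily small, fixed ambiguity, unbiased noise forces backlog of order $\sigma^2/\epsilon^3$, and bias multiplies the backlog by $\exp(\Omega(\eta/\epsilon))$. The environment in this bound reacts to the queue state and the green split (Theorem 2).

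- **A setting in which the reserve must exceed the error.** On the same network, suppose each error is bounded only relative to the sum of the two conflicting queues. A reserve proportional to the error is then necessary for stability (Theorem 3).

- **A characterization for individual intersections.** For two conflicting movements and bounded relative errors, the logarithm of the optimal backlog is proportional to $\eta$ times a covering number, up to logarithmic terms. Uncertain saturation flows alone, or mixtures of just two scenarios, can give $\exp(\Theta(\eta/\sqrt\epsilon))$ (Theorem 4 and Corollary 1).

Section 2 gives the model. Section 3 develops the controller, Section 4 establishes the limits for arbitrary controllers, and Section 5 treats individual intersections. Section 6 concludes. Proofs are in the appendices.

## 2. Signal Control under Uncertain Traffic States

This section specifies the queue dynamics, the two sources of uncertainty, and the performance measure. An unsubscripted norm is the $\ell_1$ norm.

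### 2.1 Network and traffic dynamics

We use the store-and-forward dynamics of Tan et al. (2026). There are $M$ movements and a finite phase set $\mathcal S\subseteq\{0,1\}^M$. With arrivals $A(t)$, a row-substochastic routing matrix $R(t)=[r_{am}(t)]$, saturation flows $C(t)=\operatorname{diag}(c_m(t))$, and phase $s(t)$,

$$
Q(t+1)=Q(t)+A(t)-[I-R^\top(t)]D(t),\qquad D_m(t)=\min\{Q_m(t),c_m(t)s_m(t)\}.
\tag{1}
$$

The initial state is deterministic. Let $\mathcal F_t$ be the history before epoch $t$, including $Q(t)$ and any hidden variables of the environment. The controller may receive finite-valued side information $Y(t)$, such as rounded estimates of $R(t)$ and $C(t)$.

### 2.2 Ambiguity set and net-service reserve

**Assumption 1 (Bounded ambiguous primitives).** Given $\mathcal F_t$, the law of $(A,R,C,Y)(t)$ belongs to a known convex set $\mathcal P$. For a constant $K$, all realizations satisfy $c_m\le K$ and $A_m+\sum_a r_{am}c_a\le K$.

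A *phase rule* $\pi$ assigns a distribution on $\mathcal S$ to each value of $Y$. Its potential drift under $\mathbb P\in\mathcal P$ is

$$
g(\mathbb P,\pi)=\mathbb E_{\mathbb P,\pi}\big[A-(I-R^\top)Cs\big]\in[-K,K]^M .
$$

**Definition 1 (Reserve).** The set $\mathcal P$ has reserve $\epsilon>0$ if, for every $w\in\mathbb R_+^M$, some phase rule $\pi(w)$ satisfies

$$
\sup_{\mathbb P\in\mathcal P}\langle w,g(\mathbb P,\pi(w))\rangle\le-\epsilon\|w\|.
\tag{2}
$$

By the minimax theorem, this holds exactly when each $\mathbb P\in\mathcal P$ has its own rule with $g(\mathbb P,\pi)\le-\epsilon\mathbf 1$. It is thus the usual comparison-policy condition, imposed on every law in the ambiguity set.

### 2.3 Queue estimates and optimal backlog

**Assumption 2 (Relative bias and noise).** The estimates are

$$
\widehat Q_m(t)=Q_m(t)\exp\{b_m(t)+\zeta_m(t)\},
$$

where $b_m(t)$ is $\mathcal F_t$-measurable, $|b_m(t)|\le\eta$, and $\mathbb E[e^{u\zeta_m(t)}\mid\mathcal F_t]\le e^{u^2\sigma^2/2}$ for all real $u$.

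The bias is the error left after calibration. For example, if the conditional law of the logarithmic error is within 1-Wasserstein distance $\eta$ of a centered calibrated law, its mean has magnitude at most $\eta$.

A *controller* draws $s(t)$ from a distribution that may depend on all queue estimates and side information up to and including time $t$, and on all earlier phases. It knows the model parameters. It receives no other measurements, such as exact vehicle counts.

An *environment* is any process satisfying Assumptions 1 and 2. It may depend on the controller's phase probabilities, but not on the outcome of the current draw.

**Definition 2 (Optimal backlog).** The mean backlog and its optimal worst-case value are

$$
\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|,
\qquad
Q^\star=\inf_{\text{controllers}}\ \sup_{\text{environments}}\overline Q .
$$

Strong stability means $\overline Q<\infty$.

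## 3. Bias-Tolerant Max-Pressure Control

This section constructs the controller, bounds its backlog, and relates it to regret-based control.

### 3.1 Pressure weights and phase selection

Set

$$
\delta=\frac{\epsilon}{100K},\qquad
\alpha=\frac{\delta}{\delta+\eta},\qquad
n=1+\Big\lfloor\frac{\sigma^2}{\delta^2}\Big\rfloor,\qquad
B=\frac{Kn}{\delta}.
$$

For $t\ge n$, let $\widetilde Q_m(t)$ be the geometric mean of $\widehat Q_m(t-n),\dots,\widehat Q_m(t-1)$, and define

$$
\widehat w_m(t)=\big(1+\widetilde Q_m(t)/B\big)^\alpha-1 .
\tag{3}
$$

*Bias-tolerant MP* applies $\pi(\widehat w(t))$, where $\pi(w)$ is a measurably chosen minimizer of the left side of (2). Its first $n$ phases are arbitrary.

The minimax step is Blackwell's (1956), whose connection with MaxWeight is explained by Walton and Xu (2021). Power weights are also classical (see Shah and Wischik, 2012). Here the exponent is matched to the bias and the averaging window to the noise.

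### 3.2 Backlog guarantee

**Theorem 1 (Backlog under bias-tolerant MP).** *Suppose Assumptions 1 and 2 hold and $\mathcal P$ has reserve $\epsilon$. In every environment, bias-tolerant MP satisfies*

$$
\overline Q\le
4M\Big(\frac{10^2K^2}{\epsilon}+\frac{10^6K^4\sigma^2}{\epsilon^3}\Big)(M+1)^{1+100K\eta/\epsilon}.
\tag{4}
$$

*For every $k\ge0$, the long-run expected fraction of movements with $Q_m>Be^{k/\alpha}$ is at most $\frac43e^{-k}$, regardless of network size.*

Averaging reduces the relative noise to order $\delta$. Raising the queues to the power $\alpha$ reduces the relative bias to the same order. The reserve then absorbs both errors. The cost is that a queue must grow by a factor $e^{1/\alpha}$ for its weight to grow by a constant factor. Appendix A contains the proof.

### 3.3 Relationship to regret-based control

If all laws have the same mean demand, $\pi(w)$ is a randomized version of the DR-Pressure rule of Tan et al. (2026), and computing it does not require the demand. If there is also no side information and the intersections' laws vary independently, the computation splits by intersection.

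The proof of Theorem 1 uses only (2). Suppose another rule has expected phase-selection regret at most $\epsilon'\|w\|$ under every law, where regret is the shortfall from the largest realized pressure at weights $w$. That rule satisfies (2) with $\epsilon-\epsilon'$ in place of $\epsilon$. When $\epsilon'<\epsilon$, Theorem 1 therefore applies to it with this reduced reserve.

## 4. Limits for Arbitrary Controllers

This section shows that the dependence of (4) on $\epsilon$, $\eta$, and $\sigma$ is optimal up to constants.

### 4.1 A three-movement network

Fix an ambiguity size $\rho\in(0,1/10]$ and let $0<\epsilon\le\rho^3/16000$. All queues start at one, and there is no side information.

Entry movement $0$ is always green, receives one unit of traffic per epoch, and has saturation flow $1+\epsilon$. It therefore discharges exactly one unit per epoch. Proportions $a_1$ and $a_2$ of this traffic join movements $1$ and $2$, and the rest exits. Exactly one of movements $1$ and $2$ is green in each epoch, and their discharges leave the network.

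The traffic states are indexed by $(z,v)\in[-\rho,\rho]^2$:

$$
a_{1,2}=\tfrac12-2\epsilon-z^2\pm\big(\tfrac z2+\tfrac{3v}4\big),
\qquad
c_{1,2}=1\mp\big(z-\tfrac v2\big).
\tag{5}
$$

Let $\mathcal P$ consist of all laws on these states. Demand is fixed, and every turning proportion and saturation flow is within $2\rho$ of its nominal value.

**Proposition 1 (Drift identity).** *Suppose movement $1$ is served with probability $\frac12+y$, and put $g_{1,2}=a_{1,2}-c_{1,2}(\frac12\pm y)$. Then, for every $u$,*

$$
(1+u)g_1+(1-u)g_2=-4\epsilon-2(u-z)(y-z)+v(u-y).
\tag{6}
$$

*The network has reserve $\epsilon$ and satisfies Assumption 1 with $K=2$.*

The two parameters have different roles. Taking $z=u$ and $v=0$ makes every split drain the workload with weights $(1+u,1-u)$ at rate only $4\epsilon$. Varying $v$ then shifts backlog between the queues. The verification is in Appendix B.

### 4.2 A matching lower bound

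**Theorem 2 (Backlog of every controller).** *On the network of Section 4.1, let $\eta,\sigma\in[0,1]$ and $\nu=\rho^3/(8000\epsilon)$. Then*

$$
Q^\star\ge\frac14\max\Big\{\frac\nu2,\ \sigma^2\Big(\frac{\nu}{24}\Big)^3\Big\}\exp\Big(\frac{\eta\nu}{8}\Big).
\tag{7}
$$

*When $\sigma=0$, a single environment forces this bound on all controllers, including those that know its law.*

For fixed $\rho$, Theorems 1 and 2 give the order stated in the abstract.

At queue length $x$, the environment can conceal the direction of a drift for about

$$
\tau(x)=\max\{1,\ \eta x/4,\ (\sigma x)^{2/3}/4\}
\tag{8}
$$

epochs. The proof uses concealed drifts to increase a convex workload faster than the reserve can drain it. This continues until the queues span order $1/\epsilon$ distinguishable levels, that is, until they reach the $X$ with $\int_0^Xdx/\tau(x)=\nu$. The three terms in (8) produce the linear, cubic, and exponential costs. The proof is in Appendix B.

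### 4.3 Errors proportional to the combined queue

Assumption 2 makes short queues accurate in absolute terms. This can fail when an inexact link total is divided among movements using inexact shares.

**Theorem 3 (Unavoidable capacity loss).** *On the network of Section 4.1, replace Assumption 2 by the condition that the estimates are nonnegative and*

$$
|\widehat Q_i-Q_i|\le\eta\,(Q_1+Q_2),\qquad i=1,2,
$$

*where $0<\eta\le1$. If $\epsilon>2\eta$, then $Q^\star<\infty$. If $\epsilon\le\rho^3\eta/16000$, there is an environment in which every controller has*

$$
\liminf_{T\to\infty}\ \mathbb E\|Q(T)\|/T>0 .
$$

With these errors, only $O(1/\eta)$ queue ratios can be distinguished, however long the queues become. Hence an analysis that bounds errors only by the local queue total cannot dispense with a linear reserve condition of the kind in Tan et al. (2026). The proof is in Appendix B.

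## 5. Individual Two-Movement Intersections

This section identifies the property of an ambiguity set that causes exponential backlog.

### 5.1 The covering number

Consider two conflicting movements, exactly one of which is green in each epoch. Both queues start at one, and there is no side information. A state $\theta=(a_1,a_2,c_1,c_2)$ lists their arrivals and saturation flows. Let $\mathcal P$ consist of all laws on a compact convex set $\Omega$ of states. We require nondegeneracy:

$$
a_i\in[\beta,1],\qquad c_i-a_i\in[\beta,1]\qquad\text{for some }\beta>0.
\tag{9}
$$

For a priority $p\in[0,1]$ and a green split $\phi\in[0,1]$, define

$$
w(p)=(p,1-p),\qquad g(\theta,\phi)=\big(a_1-c_1\phi,\ a_2-c_2(1-\phi)\big),
$$

$$
G(p,\phi)=\max_{\theta\in\Omega}\langle w(p),g(\theta,\phi)\rangle .
$$

**Definition 3 (Covering number).** A closed interval of priorities is *covered* if a single split $\phi$ has $G(p,\phi)\le0$ throughout it. The covering number $N$ is the least number of covered intervals whose union is $[0,1]$.

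### 5.2 Backlog characterization

**Theorem 4 (Backlog and covering number).** *Suppose (9) holds, the reserve is $\epsilon\le1/2$, $\sigma=0$, and $0<\eta\le1$. There are positive constants $\mathsf c,\mathsf C$, depending only on $\beta$, such that*

$$
\mathsf c\,\epsilon^2\exp\Big(\frac{\mathsf c\,\eta N}{\log(1/\epsilon)}\Big)
\le Q^\star\le
\mathsf C\epsilon^{-5}\exp(\mathsf C\eta N).
\tag{10}
$$

*A memoryless controller attains the upper bound. Moreover, if $L$ uncovered intervals have disjoint interiors and lengths within a factor of two of each other, then*

$$
Q^\star\ge\mathsf c\,\epsilon^2\exp(\mathsf c\,\eta L).
\tag{11}
$$

The controller assigns splits to successive bands of the logarithmic queue ratio. Each band must be wider than the estimation error, so each split costs a factor $e^{O(\eta)}$. Conversely, minimax duality turns each uncovered interval into two traffic states that the controller cannot handle well without telling them apart. The proof is in Appendix C.

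**Corollary 1 (Three intersections).** *In the setting of Theorem 4, fix $\beta$ and $\eta>0$, and let $\epsilon\to0$.*

1. *If the saturation flows are constant on $\Omega$, then $Q^\star=O(\epsilon^{-5})$.*
2. *Let $a_1=a_2=\frac12-\epsilon$, and let $(c_1,c_2)$ range over the points of $[\frac34,\frac54]^2$ with $1/c_1+1/c_2\le2$. Then $\log Q^\star=\Theta(\eta/\sqrt\epsilon)$.*
3. *Let $\Omega$ be the segment joining the two states (5) with $z=0$ and $v=\pm\frac1{10}$. Then $\log Q^\star=\Theta(\eta/\sqrt\epsilon)$.*

In the second intersection, demand is known and every epoch is undersaturated. The optimal backlog would be polynomial with exact queues, by Theorem 1, or with known constant saturation flows, by part 1. It is exponential when both are uncertain.

## 6. Conclusion

Under adaptive ambiguity in routing and service, relative errors in individual queues do not prevent stability at any positive reserve. They determine the backlog. In the worst case, unbiased noise has a cubic cost in the inverse reserve, while bias has an exponential cost that no controller can avoid. This gives calibration a precise role: removing the bias changes the growth law even when the noise remains large.

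Several questions remain. The constants are not optimized, and the dependence of (4) on network size is not shown to be tight. Theorem 4 leaves a logarithmic factor in the exponent for general sets. The lower bounds use environments that respond to queue lengths, so they do not settle the case of exogenous traffic conditions. Finite storage and switching losses are outside the model.

## Appendix A. Proof for Bias-Tolerant Control

**Proof of Theorem 1.** Each queue changes by at most $K$ per epoch. Also $\epsilon\le K$, so $\delta\le1/100$.

*Potential.* Put

$$
x_m=1+Q_m/B,\qquad w_m=x_m^\alpha-1,\qquad f(x)=\int_1^x(u^\alpha-1)\,du,
$$

$$
V=M+\sum_mf(x_m),\qquad S=\sum_mx_m^\alpha=M+\|w\|.
$$

Since $0\le f''\le1$ on $[1,\infty)$, we have $f(x_m)\ge w_m^2/2$, and hence $S\le\frac32V$. If each $x_m$ changes by at most $d\le1$, then

$$
|\Delta V|\le d\sum_m(w_m+d)\le dS\le\tfrac32dV.
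\tag{12}
$$

*Weight error.* The geometric mean of the true queue over the averaging window lies between its minimum and maximum. It is therefore within $Kn=\delta B$ of $Q_m(t)$. Let $\bar\zeta_m$ be the average noise over the window. The map $u\mapsto\log(1+e^u)$ is 1-Lipschitz, and $\alpha\eta\le\delta$. Hence

$$
|\widehat w_m-w_m|\le x_m^\alpha(e^{h_m}-1),\qquad h_m=2\delta+|\bar\zeta_m| .
$$

Given $\mathcal F_{t-n}$, the variable $\bar\zeta_m$ is sub-Gaussian with variance parameter $\sigma^2/n\le\delta^2$. The conditional means of $h_m^2$ and $e^{2h_m}$ are thus at most $9\delta^2$ and $2e^{4\delta+2\delta^2}\le9/4$. By $e^h-1\le he^h$ and Cauchy–Schwarz,

$$
\mathbb E[e^{h_m}-1\mid\mathcal F_{t-n}]\le4.5\delta.
$$

Let $\gamma\in\{0,1\}$. By (12), the values of $V^\gamma x_m^\alpha$ at times $t-n$ and $t$ are within a factor $(1+\delta)(1+\frac32\delta)$ of each other. The square of this factor is at most $1.06$. Passing to time $t-n$, conditioning, and passing back gives

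$$
\mathbb E\big[V^\gamma\|\widehat w-w\|\big]\le5\delta\,\mathbb E[V^\gamma S].
\tag{13}
$$

*Drift.* Let $U=Cs-D\ge0$ be the unused service. If $U_m>0$, then $Q_m<K$ and $w_m\le K/B\le\delta$. Therefore

$$
\langle w,(I-R^\top)U\rangle\le\langle w,U\rangle\le MK\delta.
$$

The Taylor remainder in $B\Delta V$ is at most $MK^2/(2B)\le MK\delta/2$. Let $g$ be the conditional potential drift. The weights $\widehat w(t)$ are $\mathcal F_t$-measurable, so (2) gives $\langle\widehat w,g+\epsilon\mathbf 1\rangle\le0$. Consequently,

$$
B\,\mathbb E[\Delta V\mid\mathcal F_t]\le-\epsilon\|w\|+2K\|\widehat w-w\|+\tfrac32MK\delta .
$$

Applying (12) with $d=K/B$ also gives $B(\Delta V)^2/2\le\frac34K\delta SV$. Combining these bounds with (13), for $\gamma\in\{0,1\}$,

$$
\frac{B}{1+\gamma}\,\mathbb E\,\Delta(V^{1+\gamma})
\le\mathbb E\big[V^\gamma\{-\epsilon(S-M)+13K\delta S\}\big]
\le-\epsilon\,\mathbb E\big[V^\gamma(\tfrac34S-M)\big].
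$$

Summing over $t\ge n$ shows that

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[V^\gamma(\tfrac34S-M)\big]\le0.
\tag{14}
$$

*Backlog.* For $\gamma=0$, (14) and Markov's inequality prove the assertion about the fraction of long queues.

If $S<2M$, then $\|w\|<M$ and $x_m\le(M+1)^{1/\alpha}$. Since $f(x_m)\le w_mx_m$, this implies

$$
V\le V_0:=\tfrac32M(M+1)^{1/\alpha}.
$$

Considering $S<2M$ and $S\ge2M$ separately, and using $S\ge M$, gives

$$
V(\tfrac34S-M)\ge\tfrac12MV-\tfrac34MV_0 .
$$

By (14) with $\gamma=1$, the long-run mean of $V$ is at most $\frac32V_0$. Finally, $x-1\le f(x)+2^{1/\alpha}$, so

$$
\overline Q\le B\big(\tfrac32V_0+M2^{1/\alpha}\big)\le4BM(M+1)^{1/\alpha}.
$$

Substituting the parameters yields (4). ∎

## Appendix B. Proofs of the Limits for Arbitrary Controllers

From here on, $Q=(Q_1,Q_2)$ denotes the two conflicting queues. Each changes by at most one per epoch.

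### B.1 Reserve and block averaging

**Proof of Proposition 1.** The states (5) satisfy $a_1+a_2\le1$, $a_i\in[0.36,0.63]$, and $c_i\in[0.85,1.15]$. Expansion gives

$$
g_1+g_2=-4\epsilon-2z^2+y(2z-v),\qquad g_1-g_2=2z+v-2y,
$$

which proves (6).

For $|u|\le\frac12$, choose $y=u$. Then (6) is at most $-4\epsilon$ in every state. For $\frac12<|u|\le1$, choose $y=\frac12\operatorname{sgn}u$. The last two terms of (6) then sum to at most $(|u|-\frac12)(3\rho-1)\le0$.

The pair of queues thus has reserve $2\epsilon$ with respect to its actual inflow. Counting the potential service $1+\epsilon$ of the entry movement adds at most $\epsilon$ to each drift. The entry movement itself has drift $-\epsilon$. This proves (2). ∎

The following lemma converts growth of a potential into a backlog bound.

**Lemma 1 (Block averaging).** *Let stopping times divide time into blocks, and let $T'$ denote the first block boundary at or after $T$. Suppose that, for some constant $C_0$,*

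$$
0\le F(q)\le C_0(1+\|q\|),\qquad T'-T\le C_0(1+\|Q(T)\|).
$$

*For a block, let $n$ be its length, $n_X$ its number of epochs with $\|Q(t)\|\ge X$, and $\Delta F$ the change in $F(Q)$. Suppose that, given the history before any block,*

$$
\mathbb E[\Delta F-\kappa_1n+\kappa_2n_X]\ge0,\qquad \kappa_1>0.
$$

*If $\kappa_2>0$, then $\overline Q\ge\kappa_1X/\kappa_2$. If $\kappa_2=0$, then $\liminf_T\mathbb E\|Q(T)\|/T>0$.*

**Proof.** Sum over the blocks that begin before $T$. There are at most $T$ of them, and all variables involved are bounded for fixed $T$. This gives

$$
\kappa_1T-\kappa_2\sum_{t<T}\Pr\{\|Q(t)\|\ge X\}
\le\mathbb EF(Q(T'))+\kappa_2\mathbb E[T'-T]
\le C_1(1+\mathbb E\|Q(T)\|)
$$

for a constant $C_1$. The case $\kappa_2=0$ follows. If $\kappa_2>0$ and $\overline Q<\infty$, the right side is bounded along a subsequence. Divide by $T$ along that subsequence and apply Markov's inequality. ∎

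### B.2 Bias and noise

**Proof of Theorem 2.** The concealment step is an instance of Le Cam's two-point method (Tsybakov, 2009).

*Potential.* With $\tau$ from (8), let $\Psi(x)=\int_0^xdu/\tau(u)$, and define $X$ by $\Psi(X)=\nu$. Then $X\ge\nu\ge2$. Define

$$
F(q)=\Phi(q_1)+\Phi(q_2),\qquad \Phi(0)=0,\qquad \Phi'(x)=1+\rho\min\{1,\Psi(x)/\nu\}.
$$

The function $\Phi$ is convex, with $\Phi''=\rho/(\nu\tau)$ on $(0,X)$.

*Environment.* Suppose a block starts at $q$. Let $x=q_j$ be the shorter queue, and give the block length $n=\lfloor\tau(x)\rfloor$. Write

$$
\nabla F(q)=\bar w\,(1+u,1-u),\qquad 1\le\bar w\le1.1,\quad |u|\le\rho/2.
$$

Toss a hidden fair coin $\xi\in\{-1,1\}$. If the controller serves movement $1$ with probability $\frac12+y_t$, use the state

$$
z=u,\qquad v_t=\tfrac\rho2\{\xi+\operatorname{sgn}(u-y_t)\}.
\tag{15}
$$

This is admissible because $\mathcal P$ contains all laws on the states. Let the noises be independent $N(0,\sigma^2)$ variables. If $2\le n\le\eta x/4$, set $b_i(t)=\log(q_i/Q_i(t))$. Otherwise set $b_i(t)=0$.

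If $n\ge2$, then $x\ge8$ and $n\le x/4$. In this case no service is unused during the block, and

$$
|\log(Q_i(t)/q_i)|\le\frac{4n}{3x}.
\tag{16}
$$

The bias is therefore admissible, and the block-length condition of Lemma 1 holds.

*Linear term.* Let $\Delta$ be the displacement of $Q$ over the block. Unused service only increases it. Since $v_t(u-y_t)\ge0$, identity (6) gives

$$
\mathbb E\langle\nabla F(q),\Delta\rangle\ge-5\epsilon n.
\tag{17}
$$

*Concealment.* Condition on the history before the block. Let $P^\pm$ be the laws, given $\xi=\pm1$, of the *record* of estimates and phases within the block. The coin and the record determine the queue path.

If $n=1$ or $n\le\eta x/4$, the estimates are $q_ie^{\zeta_i(t)}$, so $P^+=P^-$. Otherwise $n\le(\sigma x)^{2/3}/4$. Given a common partial record, the two means of the next logarithmic estimate differ by at most $8n/(3x)$, by (16). The phase kernels are identical. The chain rule for relative entropy gives

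$$
\mathrm{KL}(P^+\|P^-)\le2n\cdot\frac{(8n/3x)^2}{2\sigma^2}=\frac{64n^3}{9\sigma^2x^2}\le\frac19 .
$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{1/18}<1/4$. In every case, $P^+$ and $P^-$ share mass at least $3/4$.

*Separation.* For a fixed record, the two values of $v_t$ differ by $\rho$. By (5), the inflows to queue $j$ differ by $3\rho/4$ in each epoch, always with the same sign. Its discharges differ by at most $\rho/2$. For $n=1$ this holds because the starting queue is common, and for $n\ge2$ because no service is unused.

Hence $|\Delta_j^+-\Delta_j^-|\ge\rho n/4$. Integrating over the shared mass gives

$$
\mathbb E\Delta_j^2\ge\frac34\cdot\frac14\Big(\frac{\rho n}4\Big)^2\ge\frac{\rho^2n^2}{100}.
$$

*Convexity gain.* Suppose $x\le X/2$. Then $x+n\le X$ and $\tau(x+n)\le2\tau(x)\le4n$. Therefore

$$
\mathbb E\big[\Delta F-\langle\nabla F(q),\Delta\rangle\big]
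\ge\frac{\rho}{8\nu n}\,\mathbb E\Delta_j^2\ge\frac{\rho^3n}{800\nu}=10\epsilon n .
$$

Together with (17), this gives $\mathbb E\Delta F\ge5\epsilon n$.

If $x>X/2$, convexity and (17) give $\mathbb E\Delta F\ge-5\epsilon n$, and $\|Q(t)\|\ge X/2$ throughout the block. Lemma 1, with threshold $X/2$, $\kappa_1=5\epsilon$, and $\kappa_2=10\epsilon$, yields $\overline Q\ge X/4$.

*Size of $X$.* Let $x_0=\max\{\nu/2,\sigma^2(\nu/24)^3\}$. We have $\Psi(x)\le x$, and also $\Psi(x)\le12\sigma^{-2/3}x^{1/3}$ when $\sigma>0$. Hence $\Psi(x_0)\le\nu/2$, so $X\ge x_0$. If $\eta>0$, then

$$
\nu/2\le\Psi(X)-\Psi(x_0)\le(4/\eta)\log(X/x_0).
$$

Thus $X\ge x_0e^{\eta\nu/8}$, which proves (7).

When $\sigma=0$, use $v_t=\rho\xi/2$ in (15). The record is independent of $\xi$, so $\mathbb E[v_t(u-y_t)]=0$ and (17) still holds. The separation is unchanged. This environment is defined without reference to the controller. ∎

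### B.3 Errors proportional to the combined queue

**Proof of Theorem 3.** For sufficiency, apply the split from the proof of Proposition 1 to the weights $\widehat Q$. In every state, $\langle\widehat Q,g+2\epsilon\mathbf 1\rangle\le0$, so

$$
\langle Q,g\rangle\le-2\epsilon\|Q\|+2\|Q-\widehat Q\|\le-(2\epsilon-4\eta)\|Q\|.
$$

Unused service and second-order terms add only a constant to the drift of $\frac12\|Q\|_2^2$. Summing over time proves strong stability when $\epsilon>2\eta$.

For necessity, let $F(q)=\|q\|+\rho\|q\|_2$. A block starting at $q$ has length $n=\max\{1,\lfloor\eta\|q\|/4\rfloor\}$. Write $\nabla F(q)=\bar w(1+u,1-u)$, toss a fair coin $\xi$, and hold the state $z=u$, $v=\rho\xi/2$.

Report $\widehat Q=q$ throughout the block. This is admissible because each error is at most $n-1\le\eta\|q\|/4$, while $\|Q(t)\|\ge\|q\|/2$. The phases are independent of $\xi$.

Write $\Delta=\Delta^\circ+U$, where $\Delta_i^\circ=\sum_t(a_i-c_is_i(t))$ and $U\ge0$ is the unused service. By (6), $\mathbb E\langle\nabla F(q),\Delta^\circ\rangle\ge-5\epsilon n$.

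Let $e=(q_2,-q_1)/\|q\|_2$ and $h=\langle e,\Delta^\circ\rangle$, so that $|h|\le2n$. For fixed phases, changing $\xi$ from $-1$ to $1$ raises $\Delta_1^\circ$ and lowers $\Delta_2^\circ$, each by at least $\rho n/4$. Thus $\mathbb Eh^2\ge\rho^2n^2/64$.

For $q'=q+\Delta$ we have $\|q'\|_2\le10n/\eta$ and

$$
\|q'\|_2-\frac{\langle q,q'\rangle}{\|q\|_2}\ge\frac{\langle e,\Delta\rangle^2}{2\|q'\|_2}.
$$

Also $\langle e,\Delta\rangle^2\ge h^2-4n\|U\|$ and $\langle\nabla F(q),U\rangle\ge\|U\|$. Hence

$$
\Delta F\ge\langle\nabla F(q),\Delta^\circ\rangle+\|U\|+\frac{\rho\eta}{20n}\big(h^2-4n\|U\|\big)
\ge\langle\nabla F(q),\Delta^\circ\rangle+\frac{\rho\eta h^2}{20n}.
$$

It follows that $\mathbb E\Delta F\ge(\rho^3\eta/1280-5\epsilon)n\ge5\epsilon n$. Apply Lemma 1 with $\kappa_2=0$. ∎

## Appendix C. Proofs for Individual Intersections

The constants $\mathsf c,\mathsf C$ depend only on $\beta$ and may change between occurrences. Put $p_*=\beta/4$. We use three elementary facts.

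First, $G$ is convex in each argument and 2-Lipschitz in $p$. The reserve therefore implies that every interval of length at most $\epsilon$ is covered. In particular, $N\le\lceil1/\epsilon\rceil$.

Second, by (9), the split $0$ covers $[0,2p_*]$ and has $G(p_*,0)\le-\beta/2$. The symmetric statements hold for the split $1$.

Third, put $p_\theta=c_2/(c_1+c_2)\in[p_*,1-p_*]$. The quantity $\langle w(p_\theta),g(\theta,\phi)\rangle$ does not depend on $\phi$. The reserve thus gives

$$
\langle w(p_\theta),g(\theta,\phi)\rangle\le-\epsilon\qquad\text{for all }\theta\in\Omega,\ \phi\in[0,1].
\tag{18}
$$

### C.1 Upper bound in Theorem 4

*Splits with a margin.* Suppose $\phi$ covers $[p-d,p+d]\subseteq[0,1]$. For any $\theta$, the affine function $f(p')=\langle w(p'),g(\theta,\phi)\rangle$ is nonpositive on that interval. Its slope therefore has magnitude at most $|f(p)|/d$. By (18), $\epsilon\le|f(p)|(1+1/d)$. Hence $G(p,\phi)\le-\epsilon d/2$.

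Trim a minimal cover to a partition. At distance at least $\epsilon/4$ from its endpoints, the preceding bound gives margin $\epsilon^2/8$. Within $\epsilon/4$ of an endpoint, the split supplied by (2) at that endpoint has margin $\epsilon/2$.

With $\epsilon_1=\beta\epsilon^2/8$, we obtain points $p_*=p_0<\dots<p_J=1-p_*$, where $J\le2N+1$, and splits $\phi_j$ such that $G(p,\phi_j)\le-\epsilon_1$ on $[p_{j-1},p_j]$.

*Controller.* Both queues are always at least $\beta$. Let $\ell=\log(Q_1/Q_2)$, $\widehat\ell=\log(\widehat Q_1/\widehat Q_2)$, and $h=\eta+\epsilon$, so that $|\widehat\ell-\ell|\le2h$. Use the split $\phi_j$ when $6h(j-1)\le\widehat\ell<6hj$. Use the split $0$ when $\widehat\ell<0$ and the split $1$ when $\widehat\ell\ge6hJ$.

Define $p(\ell)=p_j$ on $[6hj-2h,6hj+2h]$ for $0\le j\le J$. Interpolate linearly between these intervals and extend by constants outside them. For every admissible estimate, the selected split satisfies $G(p(\ell),\phi)\le-\epsilon_1$.

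*Potential.* Let $F(Q)=\gamma(\ell)\langle w(p(\ell)),Q\rangle$, where $\gamma(0)=1$ and

$$
(\log\gamma)'=-\frac{p'\,(e^\ell-1)}{pe^\ell+1-p}.
$$

Differentiation gives $\nabla F=\gamma(\ell)w(p(\ell))$. Since $|(\log\gamma)'|\le p'/p_*$, we have $\mathsf c\le\gamma\le\mathsf C$ and $\mathsf c\|Q\|\le F\le\mathsf C\|Q\|$.

Put $\Gamma=e^{6hJ+2h}\le\mathsf Ce^{18\eta N}$. The gradient is $(\mathsf C/h)$-Lipschitz in $\ell$ and constant on each side of $[0,6hJ]$. Within that range both queues are at least $\|Q\|/(2\Gamma)$. For $\|Q\|\ge4$, the one-step Taylor remainder is thus at most $\mathsf C\Gamma/(h\|Q\|)$. Any queue that can be served is also at least $\|Q\|/(2\Gamma)$.

Choose $X=\mathsf C\Gamma/(h\epsilon_1)$ with a sufficiently large constant. When $\|Q\|\ge X$, no service is unused and $\mathbb E[\Delta F\mid\mathcal F_t]\le-\mathsf c\epsilon_1$. The increments of $F$ are bounded, so in every state

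$$
\mathbb E[\Delta(F^2)\mid\mathcal F_t]\le-\mathsf c\epsilon_1\|Q\|+\mathsf CX.
$$

Summing over time gives $\overline Q\le\mathsf CX/\epsilon_1\le\mathsf C\epsilon^{-5}e^{18\eta N}$. ∎

### C.2 Lower bounds in Theorem 4

In a minimal partition into covered intervals, the union of two neighbors is uncovered. This gives $\lfloor N/2\rfloor$ uncovered intervals with disjoint interiors and lengths in $(\epsilon,1]$. Some dyadic length class contains at least $\lfloor N/2\rfloor/\lceil\log_2(1/\epsilon)\rceil$ of them. It therefore suffices to prove (11).

Let the $L$ lengths lie in $[\delta/2,\delta]$, so that $\epsilon<\delta\le2/L$. Since $\overline Q\ge\beta$, we may assume that $L$ exceeds any given constant.

Let $H$ be a large integer, to be chosen in terms of $\beta$. Selecting every $2H$-th interval gives left endpoints $p_1<\dots<p_J$, with $J\ge L/(2H)$ and $p_{k+1}-p_k\ge H\delta$. Every uncovered interval meets $(2p_*,1-2p_*)$. For large $L$, all points within $2\delta$ of any $p_k$ therefore lie in $[p_*,1-p_*]$.

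*Two states for each interval.* Let $p,p'$ be the endpoints of the $k$th selected interval. By convexity in the priority, $\max\{G(p,\phi),G(p',\phi)\}>0$ for every $\phi$. The minimax theorem and convexity of $\Omega$ give $\mu\in[0,1]$ and $\theta,\theta'\in\Omega$ such that

$$
\mu\langle w(p),g(\theta,\phi)\rangle+(1-\mu)\langle w(p'),g(\theta',\phi)\rangle\ge0\qquad\text{for all }\phi.
$$

Exchange the labels if necessary so that $\mu\ge1/2$. Set

$$
\theta^+=\theta,\quad \theta^-=(2\mu-1)\theta+2(1-\mu)\theta',\quad
p^+=2\mu p-(2\mu-1)p',\quad p^-=p'.
$$

Then $\theta^\pm\in\Omega$, $|p^\pm-p_k|\le2\delta$, and

$$
\langle w(p^+),g(\theta^+,\phi)\rangle+\langle w(p^-),g(\theta^-,\phi)\rangle\ge0\qquad\text{for all }\phi.
\tag{19}
$$

*Potential.* Let $h\in(0,1]$ be a small constant, to be chosen, and put $\omega_k=\exp\{(k-J/2)h\eta\}$. With $x=q+\eta^{-1}\mathbf 1$, define

$$
F(q)=\max_{1\le k\le J}F_k(q),\qquad F_k(q)=\gamma_k\langle w(p_k),x\rangle .
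$$

Here $\gamma_1=1$, and $\gamma_{k+1}$ is chosen so that $F_{k+1}=F_k$ when $x_1/x_2=\omega_k$. Then $|\log(\gamma_{k+1}/\gamma_k)|\le(p_{k+1}-p_k)/p_*$, so $\mathsf c\le\gamma_k\le\mathsf C$. Moreover,

$$
F_{k+1}-F_k=\lambda_k(x_1-\omega_kx_2),\qquad
\lambda_k=\frac{\gamma_{k+1}(p_{k+1}-p_k)}{1-p_k+\omega_kp_k}>0.
\tag{20}
$$

Thus $F=F_k$ on the sector $\omega_{k-1}\le x_1/x_2\le\omega_k$, for $2\le k\le J-1$.

*Environment.* Suppose a block starts at $q$ in such a sector. Exchanging the movements preserves the form of the construction and the bounds on $\gamma_k$, so assume $q_1\le q_2$. Put $D=\eta q_1/8$ if $\eta q_1\ge8$, and $D=\beta$ otherwise. In both cases $\eta x_1\le\mathsf CD$.

Toss a fair coin $\xi$, hold the state $\theta^\xi$, and report $\widehat Q=q$. For the phases chosen so far in the block, define

$$
\Delta^\pm=\sum_tg(\theta^\pm,s_1(t)).
$$

End the block when $\max_\pm\|\Delta^\pm\|_\infty\ge D$.

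If $\eta q_1<8$, the block has one epoch, by (9). Otherwise, before it ends, each queue is within $\eta q_1/8$ of its initial value and is at least $7$. No service is then unused, and the reported values are admissible.

The phases and the block length $n$ are independent of $\xi$. At the end of the block, $\|\Delta^\pm\|_\infty\le D+1\le\mathsf CD$. Summing (18) shows that the block does end, with

$$
n\le\mathsf CD/\epsilon.
\tag{21}
$$

The final queue is at least $q+\Delta^\xi$ componentwise. Since $F$ is increasing on $\mathbb R^2$, it suffices to bound $F(q+\Delta^\xi)$ from below.

*One of the two paths changes the queue ratio.* Fix the phases. Let

$$
\omega=x_1/x_2\le1,\qquad d^\pm=\Delta_1^\pm-\omega\Delta_2^\pm,\qquad d=\max_\pm|d^\pm|.
$$

For $p\in[p_*,1-p_*]$,

$$
\langle w(p),\Delta^\pm\rangle=p\,d^\pm+(p\omega+1-p)\Delta_2^\pm,
$$

and the last coefficient lies in $[p_*,1]$. Summing (18) over the block gives $\Delta_2^\pm\le\mathsf Cd$. Summing (19) then gives $\Delta_2^\pm\ge-\mathsf Cd$. Hence $\|\Delta^\pm\|_\infty\le\mathsf Cd$, and so $d\ge\mathsf cD$.

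*Convexity gain.* For $j\in\{k-1,k\}$, equation (20) gives

$$
(F_{j+1}-F_j)(q+\Delta^\pm)=\lambda_j\big\{d^\pm+(\omega-\omega_j)(x_2+\Delta_2^\pm)\big\}.
$$

Since $|\omega-\omega_j|\le2h\eta\omega$, the second term in braces has magnitude at most $2h\eta(x_1+|\Delta_2^\pm|)\le\mathsf ChD$. Fix $h$ so that this is at most $d/2$. Also $\omega_j\le e$, so $\lambda_j\ge\mathsf cH\delta$.

On the path with $|d^\pm|=d$, one of $F_{k-1}$ and $F_{k+1}$ therefore exceeds $F_k$ by at least $\mathsf cH\delta D$. On the other path, $F\ge F_k$. By (19) and $|p^\pm-p_k|\le2\delta$, the average change of $F_k$ over the two paths is at least $-\mathsf C\delta D$.

These constants do not depend on $H$. Choosing $H$ large enough and using (21),

$$
\tfrac12\sum_\pm F(q+\Delta^\pm)-F(q)\ge\delta D\ge\mathsf c\epsilon^2n .
$$

*Conclusion.* Outside the sectors just treated, use a block of one epoch with any state and exact estimates. Then $\Delta F\ge-\mathsf C$. One coordinate of $x$ is at least $e^{(J/2-1)h\eta}$ times the other, so

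$$
\|q\|\ge X:=e^{(J/2-1)h\eta}-1 .
$$

The block-length condition of Lemma 1 follows from (21). The lemma gives $\overline Q\ge\mathsf c\epsilon^2X$. Together with $\overline Q\ge\beta$ and $J\ge L/(2H)$, this proves (11). ∎

### C.3 Proof of Corollary 1

*Part 1.* The priority $p_\theta$ is the same for all states. By (18) and convexity, the split $0$ covers $[0,p_\theta]$ and the split $1$ covers $[p_\theta,1]$. Thus $N\le2$.

For parts 2 and 3, condition (9) holds with $\beta=1/5$ when $\epsilon$ is small. By Theorem 4, it suffices to verify the reserve, show that $N=O(\epsilon^{-1/2})$, and find order $\epsilon^{-1/2}$ uncovered intervals of equal length with disjoint interiors.

*Part 2.* In each state, the split $1/(2c_1)$ gives $g\le-\epsilon\mathbf 1$. Since $\Omega$ is convex, the reserve is $\epsilon$. Write $p=\sin^2\chi$ and $\phi=\sin^2\chi'$, with both angles in $[0,\pi/2]$. By Cauchy–Schwarz,

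$$
p\phi c_1+(1-p)(1-\phi)c_2\ge\tfrac12\Big(\sqrt{p\phi}+\sqrt{(1-p)(1-\phi)}\Big)^2=\tfrac12\cos^2(\chi-\chi').
$$

Hence $G(p,\phi)\le\frac12\sin^2(\chi-\chi')-\epsilon$, which gives $N=O(\epsilon^{-1/2})$.

Near $p=\phi=\frac12$, the saturation flows that give equality lie in the prescribed box, so this bound on $G$ is exact. For $p$ near $\frac12$, the set $\{\phi:G(p,\phi)\le0\}$ is an interval containing $p$. It therefore lies within $O(\sqrt\epsilon)$ of $p$. In a fixed neighborhood of $\frac12$, every interval whose length is a sufficiently large multiple of $\sqrt\epsilon$ is uncovered.

*Part 3.* The reserve was verified in Appendix B.1. With $u=2p-1$, $y=\phi-\frac12$, and $\rho=\frac1{10}$, identity (6) gives

$$
2G=-4\epsilon-2uy+\rho|u-y|.
$$

This is nonpositive when $|u-y|\le\epsilon+y^2$. The ranges $u\ge\frac12$ and $u\le-\frac12$ are covered by $y=\frac12$ and $y=-\frac12$. Consequently,

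$$
N=O\Big(1+\int_{-1/2}^{1/2}\frac{dy}{\epsilon+y^2}\Big)=O(\epsilon^{-1/2}).
$$

If $|u|\le\sqrt\epsilon\le\rho/4$ and $G\le0$, then $\rho|u-y|\le6\epsilon+2|u||u-y|$, so $|u-y|\le12\epsilon/\rho$. Every subinterval of $[-\sqrt\epsilon,\sqrt\epsilon]$ of length $25\epsilon/\rho$ in the variable $u$ is therefore uncovered. There are order $\epsilon^{-1/2}$ such intervals with disjoint interiors. ∎
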